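# On the Price of Time-Varying Costs in Online LQR Control with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online linear quadratic regulator (LQR) control with a prediction window $W$, the best achievable dynamic regret decays like $e^{-2W/L}$ for some look-ahead length $L$. We ask how much larger this length can be for time-varying cost matrices than for the worst constant ones between the same bounds. If only one of the two cost matrices varies, the length grows from $L$ to at most $15Le^{\pi^2L/2}$, whatever the dimension and conditioning of the problem. If in addition the variation has rank one, or the system consists of identical subsystems, the length at most doubles. The constants $\pi^2/2$ and $2$ are optimal. If both matrices vary, no bound is possible, even when the relative variation is arbitrarily small.

## I. Introduction

We start from the discrete-time LQR problem

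$$\min_{u_1,\dots,u_{T-1}}\ \sum_{t=1}^{T-1}(x_t^\top Q_tx_t+u_t^\top R_tu_t)+x_T^\top Q_Tx_T\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+d_t, \tag{1}$$

in which the controller sees the weights $Q_t,R_t$ and the disturbances $d_t$ only $W$ steps ahead. For constant weights, Yu et al. [2] showed that the regret of model predictive control (MPC) decays in $W$ at a rate set by the optimal closed-loop poles. Zhang, Li and Li [1] let the weights move freely between given bounds. They proved that the decay is still exponential, but their rate is expressed through condition numbers.

A designer who knows the bounds can examine the poles for each constant choice of weights, and then size the window for the slowest pole. This raises a question: *how much longer must the window be if the weights are allowed to change in time?*

Existing analyses of time-varying costs do not make this comparison. Lin et al. [3] treat time-varying dynamics and convex costs, and Chen et al. [4] remove the need to know the bounds. Their rates, like the sensitivity estimates in [5], [6], depend on condition numbers and controllability constants. The lower bound of Li, Chen and Li [7] uses constant weights and one special system for each condition number and controllability index. The recent worst-case analysis in [8] ranges over classes of systems and weights, with stage weights that are fixed in time.

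In the absolute stability literature, constant and varying gains are compared in the Aizerman problem, the circle criterion [9] and the theory of stability radii [10]. There a time-varying gain can destabilize a loop that is stable for every constant gain. Constant perturbations that move the eigenvalues of a Hamiltonian matrix are studied in [11]. We are not aware of an earlier bound on the time-varying LQR decay rate in terms of the constant-weight poles alone.

**Contribution.** Let $L_{\rm var}$ and $L_{\rm const}$ be the look-ahead lengths for time-varying and constant weights. Theorems 1 and 2 give the following answer.

| What varies | Bound on $L_{\rm var}$ | Sharpness |
|---|---|---|
| One weight, with rank-one variation or identical subsystems | $2L_{\rm const}$ | $2$ is optimal |
| One weight, any system | $15L_{\rm const}e^{\pi^2L_{\rm const}/2}$ | $\pi^2/2$ is optimal |
| Both weights | none | three states suffice |

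MPC achieves the upper bounds. The lower bounds apply to every online algorithm and use only weights of period two. When both weights vary, the upper bounds are restored by allowing a state–input cross term in the constant costs (Theorem 3).

Our main tool is the self-adjointness of the optimality conditions, which makes an associated transfer function positive definite on the unit circle. Constant weights restrict the phase of this function on an annulus. The maximum principle then yields the circle criterion on a narrower annulus.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\mathrm i=\sqrt{-1}$. We write $X^*$ for the conjugate transpose and $\operatorname{Her}X=(X+X^*)/2$. Positive constants $c,C$ may change from line to line. They never depend on $T$, $W$ or the sequences of weights and disturbances.

## II. Problem Setup and Preliminaries

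### A. Problem Formulation: Constant and Time-Varying Costs

In (1), $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. An online algorithm chooses $u_t$ from the history and from accurate predictions $\{d_s,Q_s,R_s\}_{s=t}^{t+W}$. Its dynamic regret is its cost minus the optimal value of (1).

**Assumption 1.** The pair $(A,B)$ is controllable.

**Assumption 2.** The weights are *admissible*, meaning that for all $t$,
$$0\prec Q_{\min}\preceq Q_t\preceq Q_{\max},\qquad 0\prec R_{\min}\preceq R_t\preceq R_{\max}.$$

An *instance* consists of $A$, $B$ and these four bounds. We put $M_{\min}=\operatorname{diag}(Q_{\min},R_{\min})$ and $M_{\max}=\operatorname{diag}(Q_{\max},R_{\max})$.

An instance is *replicated* if all six matrices have the form $I_\nu\otimes(\cdot)$ for a common $\nu\ge2$. Examples are a fleet of identical vehicles and a point mass in the plane. The weights $Q_t,R_t$ themselves may couple the subsystems.

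Define the minimax regret
$$\mathcal R_W^{\rm var}=\sup_T\ \inf_{\text{online algorithms}}\ \sup\ \mathrm{Regret},$$
where the inner supremum is over admissible weights and over $\|x_1\|^2+\sum_t\|d_t\|^2\le1$. Define $\mathcal R_W^{\rm const}$ in the same way, with the weights required to be constant in time.

### B. Preliminaries: Optimal Offline Controller

Given a terminal weight $P_T$, let
$$\Sigma_t=R_t+B^\top P_{t+1}B,\quad K_t=\Sigma_t^{-1}B^\top P_{t+1}A,\quad P_t=Q_t+A^\top P_{t+1}(A-BK_t), \tag{2}$$
and $\Phi(t,s)=(A-BK_{t-1})\cdots(A-BK_s)$. Let $P_{\max}$ be the stabilizing solution of the algebraic Riccati equation for $(Q_{\max},R_{\max})$. Set
$$\rho_0=\sqrt{1-\lambda_{\min}(Q_{\min})/\lambda_{\max}(P_{\max})}.$$

**Proposition 1** (standard; see [1], [12]). *Suppose the weights are admissible and the terminal cost is $x^\top P_Tx+2h_T^\top x$, with $Q_{\min}\preceq P_T\preceq P_{\max}$. Then $Q_{\min}\preceq P_t\preceq P_{\max}$ and $\|\Phi(t,s)\|\le C\rho_0^{t-s}$. The optimal cost-to-go is $x^\top P_tx+2h_t^\top x$ plus a constant, where $h_t$ and the optimal action at state $x_t$ are*
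$$h_t=(A-BK_t)^\top(h_{t+1}+P_{t+1}d_t),\qquad u_t^\star=-K_tx_t-\Sigma_t^{-1}B^\top(h_{t+1}+P_{t+1}d_t). \tag{3}$$
*Any input sequence, with $u_t^\star$ evaluated along its own trajectory, satisfies*
$$\mathrm{Regret}=\sum_{t=1}^{T-1}(u_t-u_t^\star)^\top\Sigma_t(u_t-u_t^\star). \tag{4}$$

Let $\phi_k$ be the supremum of $\|\Phi(k+1,1)\|$ over admissible weights and terminal weights $Q_{\min}\preceq P_{k+1}\preceq P_{\max}$. Since $P_t$ stays in this interval, $\phi_{j+k}\le\phi_j\phi_k$. We define three rates.

- $\rho_{\rm var}=\lim_k\phi_k^{1/k}=\inf_k\phi_k^{1/k}$.
- $\rho_{\rm const}$ is the largest spectral radius of the infinite-horizon optimal closed loop $A-BK$ over admissible constant $(Q,R)$.
- $\rho_\times$ is the same maximum over constant stage costs $(x,u)^\top M(x,u)$ with $M_{\min}\preceq M\preceq M_{\max}$, where $M$ need not be block diagonal.

All three are less than one, and $\rho_{\rm const}\le\min\{\rho_{\rm var},\rho_\times\}$. The *look-ahead lengths* $L_{\rm var},L_{\rm const},L_\times$ are defined by $\rho=e^{-1/L}$, with $L=0$ when $\rho=0$.

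## III. Model Predictive Control

We use the algorithm of [1]. At a stage $t\le T-W-1$, it solves
$$\min\ \sum_{s=t}^{t+W}(x_s^\top Q_sx_s+u_s^\top R_su_s)+x_{t+W+1}^\top P_{\max}x_{t+W+1} \tag{5}$$
subject to the dynamics, and applies the first input. At later stages it applies $u_t^\star$. Let $\bar K_t$ be the resulting state feedback gain.

**Proposition 2** ([1, Proposition 3]). *For $s<t\le T-W$, we have $\|(A-B\bar K_{t-1})\cdots(A-B\bar K_s)\|\le C\rho_0^{t-s}$.*

The next statement connects the look-ahead lengths with regret. It is a routine sharpening of the arguments in [1], [2], and is proved in Appendix A.

**Proposition 3.** *As $W\to\infty$,*
$$(\mathcal R_W^{\rm var})^{1/(2W)}\to\rho_{\rm var},\qquad(\mathcal R_W^{\rm const})^{1/(2W)}\to\rho_{\rm const},$$
*and MPC attains both rates.*

Thus the shortest window that guarantees regret $\varepsilon$ is $(L/2+o(1))\log(1/\varepsilon)$. The ratio $L_{\rm var}/L_{\rm const}$ is the factor by which time variation lengthens this window.

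## IV. The Price of Time Variation

**Theorem 1** (One Weight Varies). *Suppose $Q_{\min}=Q_{\max}$ or $R_{\min}=R_{\max}$.*

*(a) We have*
$$L_{\rm var}\le15\,L_{\rm const}\exp\!\big(\tfrac{\pi^2}{2}L_{\rm const}\big).$$
*Conversely, for every $0<a<\pi^2/2$ and every sufficiently large $L$, some such instance with two inputs has $L_{\rm const}\le L$ and $L_{\rm var}\ge e^{aL}$.*

*(b) If in addition $M_{\max}-M_{\min}$ has rank one, or the instance is replicated, then*
$$L_{\rm var}\le2L_{\rm const},\qquad\text{that is,}\qquad\rho_{\rm var}\le\sqrt{\rho_{\rm const}}.$$
*In neither case can the factor $2$ be lowered.*

**Theorem 2** (Both Weights Vary). *For every $\delta\in(0,1)$ there is a single-input instance with $\rho_{\rm const}<\delta$ and $\rho_{\rm var}>1-\delta$. It can be chosen with $n=3$. Alternatively, it can be chosen with $M_{\max}\preceq(1+\delta)M_{\min}$.*

**Theorem 3** (Comparison with Cross Terms). *Every instance satisfies $L_{\rm var}\le15L_\times e^{\pi^2L_\times/2}$. Every replicated instance satisfies $L_{\rm var}\le2L_\times$.*

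We comment on these results before outlining the proofs.

**Choice of $W$:** Theorem 1(b) covers, for example, any single-input system with a fixed state weight and a fluctuating input price. In its setting, Appendix A gives
$$\mathrm{Regret}(\mathrm{MPC})\le C_r\,r^W\Big(\|x_1\|^2+\sum_t\|d_t\|^2\Big)\quad\text{for every }r>\rho_{\rm const}.$$
To leading order, it is therefore enough to size the window for the slowest constant weights and then double it. Theorem 2 shows that no rule of this kind is safe when both weights vary.

**Dependence on conditioning:** The rate in [1] is at least $\rho_0$. For $n\ge2$, a change of state coordinates can push $\rho_0$ arbitrarily close to one without moving any pole. Our exponents depend only on poles. The prefactor $C_r$ still depends on the instance.

**The constants $2$ and $\pi^2/2$:** Constant weights keep a certain phase below $\pi$, while the circle criterion needs it below $\pi/2$. The ratio of these angles is the factor $2$. In a general system, real weights control this phase only in real directions. Complex directions must then be reached from the frequencies $0$ and $\pi$, where the transfer function is real. The logarithmic gain can drift at rate $\pi L_{\rm const}$ over a frequency distance of $\pi/2$, which produces the exponent $\pi^2L_{\rm const}/2$.

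### A. Proof Sketch

The argument has four steps, with complete proofs in the Appendix.

***Step 1: Constant weights.*** The optimality conditions for a constant cost matrix $M$ have the symbol
$$\mathcal H_M(z)=\begin{bmatrix}M&E(1/z)^\top\\E(z)&0\end{bmatrix},\qquad E(z)=[\,A-zI\ \ \ B\,].$$
Write $\mathcal H_0=\mathcal H_{M_{\min}}$. Factor $\operatorname{diag}(M_{\max}-M_{\min},0_n)=DD^\top$, where $D$ is real with full column rank $p$. We assume $p\ge1$, since otherwise $\rho_{\rm var}=\rho_{\rm const}$ by Proposition 3. Define
$$F(z)=I+D^\top\mathcal H_0(z)^{-1}D. \tag{6}$$

**Lemma 1.** *$\mathcal H_0^{-1}$ and $F$ are holomorphic for $\rho_{\rm const}<|z|<1/\rho_{\rm const}$. The matrix $F(z)$ is Hermitian positive definite for $|z|=1$, and real at $z=\pm1$. For $\rho_\times<|z|<1/\rho_\times$,*
$$\det(I-\Delta+\Delta F(z))\ne0\quad\text{for all real symmetric }0\preceq\Delta\preceq I. \tag{7}$$

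***Step 2: Time-varying weights.*** The next lemma adapts the classical circle criterion with exponential weighting [9].

**Lemma 2.** *If $\rho_{\rm var}>\rho_{\rm const}$, then $\operatorname{Her}F(z)$ fails to be positive definite at some point with $|z|=\rho_{\rm var}$.*

***Step 3: Bounding the phase.*** Put $z=e^{\mathrm i\theta}$ with $\theta$ complex. Let $\mathcal S_L$ be the set of $2\pi$-periodic holomorphic functions on $|\operatorname{Im}\theta|<1/L$ that are positive on $\mathbb R$ and take no value in $(-\infty,0]$.

**Lemma 3.** *Let $f\in\mathcal S_L$ and $\theta_0,\theta_1\in\mathbb R$. Then:*

*(a) $|\arg f(\theta)|\le\pi L|\operatorname{Im}\theta|$;*

*(b) $f(\theta_0)\le e^{\pi L|\theta_0-\theta_1|}f(\theta_1)$;*

*(c) $\frac14\le|f(\theta)|/f(\theta_0)\le4$ whenever $|\theta-\theta_0|\le1/(3L)$.*

Suitable choices of $\Delta$ in (7) place quadratic forms of $F$ in $\mathcal S_L$. Lemma 3 then gives $\operatorname{Her}F\succ0$ near the unit circle, and Lemma 2 gives the upper bounds.

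***Step 4: Slow instances.*** Weights of period two can exploit a failure of the circle criterion at frequency $\pi/2$.

**Lemma 4.** *Let $H$ be an $m\times m$ holomorphic function on $\mathbb C\setminus\{0\}$ with real Laurent coefficients. Let $\Pi(z)=H(1/z)^\top H(z)$ and $y_0,y_1>0$. Suppose that*

*(i) condition (7) holds with $\Pi$ in place of $F$ for $e^{-y_0}\le|z|\le1$;*

*(ii) $\operatorname{Her}\Pi(\mathrm ie^{-y_1})$ has a negative eigenvalue.*

*Then some instance with $m$ inputs and $Q_{\min}=Q_{\max}$ has $L_{\rm const}\le1/y_0$ and $L_{\rm var}\ge1/y_1$.*

Two explicit choices of $H$ give the lower bounds in Theorem 1. For Theorem 2 we alternate both weights at once.

## V. Numerical Example

Take the shift register $x_t=(u_{t-1},u_{t-2},u_{t-3})$, with $\Gamma=[\,0.1\ \ \ 1\ \ -0.1\,]$ and
$$Q_t=q_t\Gamma^\top\Gamma+\epsilon I,\qquad R_t=r_t-3\epsilon,\qquad q_t,r_t\in[1-\kappa,1+\kappa],$$
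where $0<3\epsilon<1-\kappa$. By Appendix E, every nonzero constant-weight pole satisfies $(z-1/z)^2=100(1+r/q)$. Hence $\rho_{\rm const}<0.1$ and $L_{\rm const}<0.44$ for every $\kappa$.

For the alternating weights $q_t=r_t=1+\kappa(-1)^t$, equation (11) can be solved in closed form. It gives the following values.

| $(1+\kappa)/(1-\kappa)$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|
| Lower bound on $\rho_{\rm var}$ | $0.417$ | $0.904$ | $0.990$ |
| Lower bound on $L_{\rm var}$ | $1.14$ | $10.0$ | $100$ |

At even stages, both $u_t$ and $\Gamma x_t=u_{t-2}+0.1(u_{t-1}-u_{t-3})$ are expensive. This forces $u_{t-1}\approx u_{t-3}$. The odd-stage inputs are cheap to keep and costly to change, so they decay slowly.

## VI. Conclusion

We have determined what the poles for constant weights say about the prediction window needed for time-varying weights. Depending on what varies, the worst-case price is a factor of two, an exponential, or unbounded. The results concern the regret exponent under accurate predictions. It remains to control the prefactors, and to see how the price falls when the weights may change only slowly.

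## Appendix

### A. Proof of Proposition 3

Without disturbances, an optimal trajectory with $\lambda_t=P_{t+1}x_{t+1}$ satisfies
$$Q_tx_t+A^\top\lambda_t-\lambda_{t-1}=0,\qquad R_tu_t+B^\top\lambda_t=0,\qquad Ax_t+Bu_t-x_{t+1}=0. \tag{8}$$

**Lemma 5.** *(a) Changing $P_{k+1}$ within $[Q_{\min},P_{\max}]$ changes $\|\Phi(k+1,1)\|$ by at most a factor $C$ independent of $k$.*

*(b) If a solution of (8) for $t\ge1$ with admissible weights tends to zero, then $\|x_{j+1}\|\le\phi_j\|x_1\|$ for all $j$.*

*Proof.* Every solution of (8) obeys $x_t^\top\lambda_{t-1}-x_{t+1}^\top\lambda_t=x_t^\top Q_tx_t+u_t^\top R_tu_t$. Summing this identity for the difference of two solutions with $x_1=x_1'$ gives
$$\sum_{t=1}^k(x_t-x_t')^\top Q_t(x_t-x_t')\le-(x_{k+1}-x_{k+1}')^\top(\lambda_k-\lambda_k'). \tag{9}$$

(a) Let $x,x'$ be the final states for terminal weights $P,P'$. By (9), $(x-x')^\top(Px-P'x')\le0$. Hence $x^\top Px\le x^\top(P+P')x'$, so $\|x\|\le C\|x'\|$.

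(b) Let the primed solution be the optimal $k$-step trajectory with terminal weight $P_{\max}$. The right side of (9) tends to zero as $k\to\infty$. Thus $x'_{j+1}\to x_{j+1}$, and $\|x'_{j+1}\|\le\phi_j\|x_1\|$. ∎

*Upper bound.* Let $t\le T-W-1$ and $s=t+W+1$. Let $\bar x_s$ be the final state of the plan (5), and put $\bar h_s=(P_{\max}-P_s)\bar x_s$. The convex terminal costs $x^\top P_{\max}x$ and $x^\top P_sx+2\bar h_s^\top x$ have the same gradient at $\bar x_s$. The plan is therefore also optimal for the second one, and (3) gives
$$u_t^{\rm MPC}-u_t^\star=-\Sigma_t^{-1}B^\top\Phi(s,t+1)^\top(\bar h_s-h_s).$$
At later stages the difference is zero. By (4),
$$\mathrm{Regret}(\mathrm{MPC})\le C\phi_W^2\sum_s\big(\|\bar x_s\|^2+\|h_s\|^2\big).$$

Let $e_j=\sum_k\rho_0^{|j-k|}\|d_k\|$. By Proposition 1, both $h_j$ and the feedforward term at stage $j$ of any plan have norm at most $Ce_j$. Propositions 1 and 2 then give
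$$\|x_t\|\le C\rho_0^{t-1}\|x_1\|+C\sum_{j<t}\rho_0^{t-1-j}e_j,\qquad\|\bar x_s\|\le C\|x_t\|+C\sum_{j<s}\rho_0^{s-1-j}e_j.$$
Young's convolution inequality yields
$$\mathrm{Regret}(\mathrm{MPC})\le C\phi_W^2\Big(\|x_1\|^2+\sum_t\|d_t\|^2\Big).$$

*Lower bound.* Take $T=W+n+2$ and $x_1=0$. Let the only nonzero disturbance be $d_{T-1}=\pm v$, with $\|v\|=1$. Then $h_s=\pm\Phi(T,s)^\top Q_Tv$ for $s<T$. At stages $t\le n$ the algorithm does not know the sign. By (3) and (4), its regret averaged over the two signs is at least $c\sum_{s=2}^{n+1}\|B^\top h_s\|^2$.

For $s\le n$ we have $h_s=A^\top h_{s+1}-K_s^\top B^\top h_{s+1}$. Hence each vector $B^\top(A^\top)^jh_{n+1}$ with $0\le j<n$ is a linear combination of $B^\top h_2,\dots,B^\top h_{n+1}$ with bounded matrix coefficients. By controllability, the average regret is at least $c\|h_{n+1}\|^2$. Maximizing over $v$ and the weights, and using Lemma 5(a), gives $\mathcal R_W^{\rm var}\ge c\phi_{W+1}^2$. This proves the first limit.

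*Constant weights.* The algebraic Riccati solution for an admissible $(Q,R)$ lies in $[Q_{\min},P_{\max}]$. By Lemma 5(a), both bounds hold with $\phi_k$ replaced by $\max_{Q,R}\|(A-BK)^k\|$. This quantity is at least $\rho_{\rm const}^k$. It is at most $C_rr^k$ for each $r>\rho_{\rm const}$, by Cauchy's formula on $|z|=r$ and compactness of the set of closed-loop matrices. The second limit follows. ∎

### B. Proof of Lemmas 1–3

*Proof of Lemma 1.* For $M\succ0$, the algebraic Riccati equation can be written as
$$M+[A\ B]^\top P[A\ B]-\operatorname{diag}(P,0)=[K\ I]^\top\Sigma\,[K\ I],\qquad\Sigma\succ0.$$
Suppose neither $z$ nor $1/z$ is an eigenvalue of $A-BK$. Let $(x,u,\lambda)$ be in the kernel of $\mathcal H_M(z)$, and put $\mu=\lambda-zPx$. Then $zx=Ax+Bu$ and
$$[K\ I]^\top\Sigma(Kx+u)+E(1/z)^\top\mu=0.$$
Multiplying by $[\,I\ \ -K^\top]$ gives $((A-BK)^\top-z^{-1}I)\mu=0$, so $\mu=0$. Then $u=-Kx$ and $zx=(A-BK)x$, so the vector is zero. Thus $\mathcal H_M(z)$ is invertible. Taking $M=M_{\min}$ proves holomorphy.

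On the unit circle $\mathcal H_0$ is Hermitian, and at $z=\pm1$ it is real. If $|z|=1$ and $\mathcal H_0(z)(\xi,\lambda)=Dw$, then $E(z)\xi=0$. Hence $w^*(F-I)w=\xi^*M_{\min}\xi\ge0$, so $F\succeq I$.

Finally, the matrices $M\in[M_{\min},M_{\max}]$ are exactly those for which $\mathcal H_M=\mathcal H_0+D\Delta D^\top$ with $0\preceq\Delta\preceq I$. Condition (7) follows from $\det\mathcal H_M=\det\mathcal H_0\cdot\det(I-\Delta+\Delta F)$. ∎

*Proof of Lemma 2.* Write $\rho=\rho_{\rm var}>0$ and suppose the conclusion is false. By continuity, $\operatorname{Her}F\succeq cI$ and $\|\mathcal H_0^{-1}\|\le C$ on an annulus $\rho\le|z|\le r_1$ with $\rho<r_1<1$.

Take any admissible weights at stages $1,\dots,k$. For $t>k$, continue with $(Q_{\max},R_{\max})$ and $P_t=P_{\max}$. Let $\Delta_t$ represent $\operatorname{diag}(Q_t,R_t)$ as in the previous proof. Let $\zeta_t=(x_t,u_t,\lambda_t)$ be an optimal trajectory for $t\ge1$, and put $y_t=D^\top\zeta_t$ and $w_t=\Delta_ty_t$. Extend $\zeta,y,w$ by zero to $t\le0$. Then (8) holds on $\mathbb Z$ up to a residual $f_t$, which is supported on $t\in\{0,1\}$ and has norm at most $C\|x_1\|$.

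Fix $r\in(\rho,r_1]$. Since $\|\zeta_{t+1}\|\le C\phi_t\|x_1\|$, the transform $\hat\zeta(z)=\sum_t\zeta_tz^{-t}$ converges on $|z|=r$. It satisfies $\mathcal H_0\hat\zeta+D\hat w=\hat f$, and therefore
$$F\hat w+(\hat y-\hat w)=D^\top\mathcal H_0^{-1}\hat f.$$
Take the inner product with $\hat w$ in $L^2$ of this circle. By Parseval's identity,
$$\langle\hat w,\hat y-\hat w\rangle=\sum_{t\ge1}r^{-2t}y_t^\top\Delta_t(I-\Delta_t)y_t\ge0.$$
Thus $\|\hat w\|_{L^2}\le C\|x_1\|$, and then $\|\hat\zeta\|_{L^2}\le C\|x_1\|$. The constant does not depend on $r$ or $k$.

We finish with Datko's argument [13]. Let $r\downarrow\rho$ and put $a_t=\rho^{-2t}\|x_t\|^2$. Applying the estimate from each starting stage $j$ gives $\sum_{t\ge j}a_t\le Ca_j$. Hence
$$(k+1)a_{k+1}\le C\sum_{j=1}^{k+1}a_j\le C^2a_1.$$
With Lemma 5(a), this gives $\phi_k\le C\rho^k/\sqrt{k+1}$. For large $k$, that contradicts $\phi_k\ge\rho^k$. ∎

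*Proof of Lemma 3.* (a) The principal argument of $f$ is harmonic, periodic, bounded by $\pi$ in absolute value, and zero on $\mathbb R$. For $0<y<1/L$, the maximum principle on $0\le\pm\operatorname{Im}\theta\le y$ gives $|\arg f|\le\pi|\operatorname{Im}\theta|/y$. Let $y\uparrow1/L$.

(b) By (a) and the Cauchy–Riemann equations, $|(\log f)'|\le\pi L$ on $\mathbb R$.

(c) The function $g=\sqrt{f/f(\theta_0)}$ has positive real part on $|\theta-\theta_0|<1/L$. By the Schwarz lemma, $|g-1|\le\frac13|g+1|$ on the disc of radius $1/(3L)$. Hence $\frac12\le|g|\le2$ there. ∎

### C. Proof of Theorem 3 and the Upper Bounds in Theorem 1

Suppose one weight is fixed and $M\in[M_{\min},M_{\max}]$. Then the positive semidefinite matrix $M-M_{\min}$ has a zero diagonal block, so it is block diagonal. Hence $L_\times=L_{\rm const}$ in Theorem 1, and it suffices to prove all the upper bounds with $L_\times$.

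Fix $L>L_\times$ and regard $F$ as a function of $\theta$. By Lemma 2, if $L'\ge L$ and $\operatorname{Her}F\succ0$ for $|\operatorname{Im}\theta|<1/L'$, then $L_{\rm var}\le L'$. In each case below we find such an $L'$, and then let $L\downarrow L_\times$. We use repeatedly that $1-s+sf\ne0$ for all $s\in[0,1]$ if and only if $f\notin(-\infty,0]$.

*Rank one.* Here $F$ is scalar, and Lemma 1 says that $F\in\mathcal S_L$. By Lemma 3(a), we can take $L'=2L$.

*Replicated instances.* After reordering coordinates, we can choose $D$ so that $F=I_\nu\otimes F_1$. Given a complex unit vector $w$, put $\omega=e\otimes w$, where $e=(1,\mathrm i,0,\dots,0)^\top/\sqrt2$. Since $e^*\bar e=0$, the vectors $\omega,\bar\omega$ are orthonormal and $\omega^*F\bar\omega=\bar\omega^*F\omega=0$.

For $s\in[0,1]$, the matrix $\Delta=s(\omega\omega^*+\bar\omega\bar\omega^*)$ is real symmetric with $0\preceq\Delta\preceq I$. Condition (7) becomes
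$$(1-s+s\,w^*F_1w)(1-s+s\,\bar w^*F_1\bar w)\ne0.$$
Thus $w^*F_1w\in\mathcal S_L$ for every complex unit vector $w$. By Lemma 3(a), we can again take $L'=2L$.

*General instances.* Let $\Lambda=e^{\pi^2L/2}$. We show that $L'=15L\Lambda$ works. The case $p=1$ is covered above, so let $p\ge2$.

The real and imaginary parts of any vector in $\mathbb C^p$ lie in a real two-dimensional subspace. It therefore suffices to prove $\operatorname{Her}G\succ0$ for each $G=V^\top FV$, where $V$ is a real $p\times2$ matrix with orthonormal columns. Taking $V\Delta V^\top$ in (7) shows that $G$ also satisfies (7).

For a real unit vector $v$, the choices $\Delta=svv^\top$ and $\Delta=I-svv^\top$ give
$$1-s+s\,v^\top Gv\ne0,\qquad\det G\ne0,\qquad1-s+s\,v^\top G^{-1}v\ne0.$$
Hence $v^\top Gv$ and $v^\top G^{-1}v$ belong to $\mathcal S_L$ for all real $v\ne0$. Both this property and the desired conclusion are invariant under constant real congruences of $G$.

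Fix $\theta_0\in\mathbb R$, and choose $\theta_1\in\pi\mathbb Z$ with $|\theta_0-\theta_1|\le\pi/2$. The matrix $G(\theta_1)$ is real and positive definite, so we may assume that $G(\theta_1)=I$. Lemma 3(b) gives $v^\top G(\theta_0)^{\pm1}v\le\Lambda$ for real unit $v$. In particular, $\operatorname{tr}G(\theta_0)^{-1}\le2\Lambda$, and
$$G(\theta_0)\succeq\frac1{2\Lambda}I,\qquad\det G(\theta_0)\le G_{11}(\theta_0)G_{22}(\theta_0)\le\Lambda^2.$$

Now consider the disc $|\theta-\theta_0|\le1/(3L)$. Lemma 3(c) gives $|v^\top Gv|\le4\Lambda$ for real unit $v$. Since $\det G=G_{11}/(G^{-1})_{22}$, it also gives $|\det G|\le16\Lambda^2$. Write
$$G=S+b\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad S=S^\top.$$
By polarization, every entry of $S$ has modulus at most $4\Lambda$. So $|b|^2=|\det G-\det S|\le48\Lambda^2$. For a unit vector $w=v_1+\mathrm iv_2$ with $v_1,v_2$ real, we have $w^*Sw=v_1^\top Sv_1+v_2^\top Sv_2$. Therefore $f=w^*Gw$ satisfies $|f|\le4\Lambda+7\Lambda=11\Lambda$ on the disc.

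The Taylor coefficients of $f$ at $\theta_0$ are real, because $f$ is real on $\mathbb R$. By Cauchy's estimate, the $j$th coefficient has modulus at most $11\Lambda(3L)^j$. Only even terms contribute to $\operatorname{Re}f(\theta_0+\mathrm iy)$. For $|y|\le1/(15L\Lambda)$ we obtain
$$\operatorname{Re}f(\theta_0+\mathrm iy)\ge\frac1{2\Lambda}-11\Lambda\sum_{j\ge1}(5\Lambda)^{-2j}\ge\frac1{2\Lambda}-\frac{11}{24\Lambda}>0.$$
Since $\theta_0$ and $w$ were arbitrary, the claim follows. ∎

### D. Proof of Lemma 4 and the Lower Bounds in Theorem 1

All our examples are shift registers $x_t=(u_{t-1},\dots,u_{t-\ell})$, which are controllable. Given a real matrix $\Gamma=[\Gamma_1\ \cdots\ \Gamma_\ell]$, write $\Gamma(z)=\sum_j\Gamma_jz^{-j}$ and take $Q_t=q_t\Gamma^\top\Gamma+\epsilon I$.

Since $A$ is nilpotent, the first equation of (8) is equivalent to $\lambda_t=\sum_{j=1}^\ell(A^\top)^{j-1}Q_{t+j}x_{t+j}$. Thus (8) on $\mathbb Z$ reduces to
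$$(R_t+\ell\epsilon I)u_t+\sum_{j,k=1}^\ell q_{t+j}\Gamma_j^\top\Gamma_ku_{t+j-k}=0. \tag{10}$$
We use two consequences.

- **(S1)** For constant weights, a nonzero closed-loop pole $z$ gives a nonzero solution $u_t=z^tu$. Hence $\det\big(R+\ell\epsilon I+q\,\Gamma(1/z)^\top\Gamma(z)\big)=0$.
- **(S2)** Suppose (10), with admissible weights, has a nonzero real solution with $u_{t+2}=\pm r^2u_t$ and $0<r<1$. Then $\rho_{\rm var}\ge r$, by Lemma 5(b).

*Proof of Lemma 4.* Let $H_k$ be the Laurent series of $H$ truncated to powers between $-k$ and $k$. Take $\Gamma(z)=z^{-k-1}H_k(z)$, $\ell=2k+1$ and $q_t=1$. Put
$$\tilde\Pi(z)=\Gamma(1/z)^\top\Gamma(z)+\ell\epsilon I.$$
By compactness, (i) and (ii) remain true for $\tilde\Pi$ when $k$ is large and $\ell\epsilon$ is small.

For $R\succ0$ and $\Delta=(I+R)^{-1}$, we have $R+\tilde\Pi=(I+R)(I-\Delta+\Delta\tilde\Pi)$. So (i) and (S1) give $\rho_{\rm const}\le e^{-y_0}$ for any choice of $R_{\min},R_{\max}$.

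Now let $z=\mathrm ie^{-y_1}$. Choose $w$ with $\operatorname{Re}w^*\tilde\Pi(z)w<0$, and multiply it by a unit complex number so that $\operatorname{Re}w^\top\tilde\Pi(z)w=0$. Set
$$u_t=\operatorname{Re}(z^tw),\qquad v_t=-\operatorname{Re}\big(z^t\tilde\Pi(z)w\big).$$
Because $z^{2t}$ is real, $u_t^\top v_t=-\frac12|z|^{2t}\operatorname{Re}w^*\tilde\Pi(z)w>0$. The matrices
$$R_t=\frac{v_tv_t^\top}{u_t^\top v_t}+I-\frac{u_tu_t^\top}{\|u_t\|^2}$$
are therefore positive definite. They have period two and satisfy $R_tu_t=v_t$, which is (10). Choose $R_{\min},R_{\max}$ to enclose $R_1$ and $R_2$. Then (S2) gives $\rho_{\rm var}\ge e^{-y_1}$. ∎

*Optimality of the factor 2.* Take $m=1$ and $H(z)=e^{N/z}$, so that $\Pi(z)=e^{N(z+1/z)}$. At $z=e^{-y+\mathrm i\vartheta}$, the phase of $\Pi$ is $-2N\sinh y\sin\vartheta$. Fix $\delta\in(0,1)$. For large $N$, condition (i) holds with $y_0=(1-\delta)\pi/(2N)$, and condition (ii) holds with $y_1=\pi/(4N)$. Lemma 4 gives a rank-one instance with $L_{\rm var}>0$ and $L_{\rm var}\ge2(1-\delta)L_{\rm const}$.

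Replicating this instance does not decrease $\rho_{\rm var}$. After replication, (S1) says that the scalar $-\tilde\Pi(z)$ is an eigenvalue of $R\succ0$. Condition (i) excludes this for $e^{-y_0}\le|z|\le1$. So the same ratio holds for replicated instances. ∎

*Optimality of the constant $\pi^2/2$.* Fix $0<a<\pi^2/2$. With $b(x)=x(1-x^2)$, consider the odd polynomials
$$p_k(x)=\pi\,b(x)\sum_{j=0}^k\binom{2j}{j}4^{-j}\big(1-b(x)^2\big)^j.$$
They vanish at $0$ and $\pm1$. On $(0,1)$ they are positive and increase strictly to $\pi$ as $k\to\infty$. Let $\psi(\theta)=\int_0^\theta p_k(\cos\vartheta)\,d\vartheta$, which is an odd real polynomial in $\sin\theta$. For a fixed large $k$, it has these properties on $\mathbb R$:
$$\max|\psi'|<\pi,\qquad\psi(\pi/2)>a,\qquad\psi'=0\ \text{ wherever }\ \psi=0.$$

With $z=e^{\mathrm i\theta}$, put $\sigma=L\psi(\theta)$ and $\beta=\exp\big((z^2-z^{-2})/(2L)\big)$. Define
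$$H=\begin{bmatrix}\cosh(\sigma/2)&-\mathrm i\sinh(\sigma/2)\\\mathrm i\sinh(\sigma/2)&\cosh(\sigma/2)\end{bmatrix}\begin{bmatrix}1&0\\0&\beta\end{bmatrix}.$$
For real $z$, $\sigma$ is imaginary and $H$ is real, so $H$ has real Laurent coefficients. Replacing $z$ by $1/z$ sends $(\sigma,\beta)$ to $(-\sigma,1/\beta)$. Hence
$$\Pi=\begin{bmatrix}\cosh\sigma&-\mathrm i\beta\sinh\sigma\\\mathrm i\beta^{-1}\sinh\sigma&\cosh\sigma\end{bmatrix},\qquad\det\Pi=1.$$

We first verify (i) with $y_0=1/L$, for large $L$. Let $\theta=\vartheta+\mathrm iy$ with $0\le y\le1/L$. Uniformly in $\vartheta$ and $y$,
$$\sigma=L\psi(\vartheta)+\mathrm iLy\,\psi'(\vartheta)+O(1/L),\qquad\beta=1+O(1/L).$$
Let $\Delta$ have eigenvalues $s_1,s_2\in[0,1]$ and real orthonormal eigenvectors $v_1,v_2$. Then
$$\det(I-\Delta+\Delta\Pi)=(1-s_1)(1-s_2)+s_1s_2+s_1(1-s_2)\,v_1^\top\Pi v_1+s_2(1-s_1)\,v_2^\top\Pi v_2.$$
Each $v_j^\top\Pi v_j$ equals $\cosh\sigma+O(1/L)\sinh\sigma$. The determinant is therefore a convex combination of $1$ and a number
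$$X=\tfrac12(1+\eta)e^{\sigma}+\tfrac12(1-\eta)e^{-\sigma},\qquad\eta=O(1/L).$$
It suffices to show that $X\notin(-\infty,0]$.

- If $|\psi'(\vartheta)|\le1$, both terms of $X$ have phase at most $1+o(1)<\pi/2$ in absolute value. So $\operatorname{Re}X>0$.
- If $|\psi'(\vartheta)|\ge1$, then $|\psi(\vartheta)|$ is bounded away from zero, by compactness. So $X=\frac12e^{\pm\sigma}(1+o(1))$, whose phase is at most $\max|\psi'|+o(1)<\pi$ in absolute value.

We now verify (ii) with $y_1=e^{-aL}$. At $z=\mathrm ie^{-y_1}$ we have $\sin\theta=\cosh y_1$. So $\sigma=L\psi(\pi/2)+o(1)$ is real, and $\log\beta=\sinh(2y_1)/L$. Since $\psi(\pi/2)>a$,
$$\det\operatorname{Her}\Pi=1-\sinh^2\sigma\,\sinh^2\!\Big(\frac{\sinh2y_1}{L}\Big)\longrightarrow-\infty\qquad(L\to\infty).$$
Lemma 4 gives an instance with $L_{\rm const}\le L$ and $L_{\rm var}\ge e^{aL}$. ∎

### E. Proof of Theorem 2

Let $g$ be a real polynomial and let $k>\deg g$ be even. Use the single-input shift register with $\Gamma(z)=z^{-k}g(z-1/z)$ and $\ell=k+\deg g$. For $\kappa\in(0,1)$ and $0<\ell\epsilon<1-\kappa$, let
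$$Q_t=q_t\Gamma^\top\Gamma+\epsilon I,\qquad R_t=r_t-\ell\epsilon,\qquad q_t,r_t\in[1-\kappa,1+\kappa].$$
The endpoints define the four bounds of the instance. Since $\Gamma^\top\Gamma$ has rank one, every admissible weight has this form.

Write $g_\pm=g(\pm(z-1/z))$. By (S1), every nonzero constant-weight pole satisfies $g_+g_-=-r/q<0$. Hence $\rho_{\rm const}<\delta$ under the following condition.

- **(C1)** $\operatorname{Re}(g_+g_-)>0$ for $\delta\le|z|\le1$.

Next take $q_t=r_t=1+\kappa(-1)^t$ and $u_t=b_1z^t+b_2(-z)^t$, with $z\in(0,1)$. Since $k$ is even, $\Gamma(\pm z)=z^{-k}g_\pm$ and $\Gamma(\pm1/z)=z^kg_\mp$. Equation (10) becomes
$$\begin{bmatrix}1+g_+g_-&\kappa(1+g_-^2)\\\kappa(1+g_+^2)&1+g_+g_-\end{bmatrix}\begin{bmatrix}b_1\\b_2\end{bmatrix}=0.$$
A nonzero real solution exists exactly when
$$(1-\kappa^2)(1+g_+g_-)^2-\kappa^2(g_+-g_-)^2=0. \tag{11}$$
The left side is positive at $z=1$. By the intermediate value theorem and (S2), $\rho_{\rm var}>1-\delta$ under the following condition.

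- **(C2)** The left side of (11) is negative at $z=1-\delta$.

*Three states.* Take $g(s)=1+\delta s/3$ and $k=2$, so that $n=3$. For $\delta\le|z|\le1$ we have $|z-1/z|\le2/\delta$. Hence $|g_+g_--1|\le4/9$, which gives (C1). Since $g_+\ne g_-$ at $z=1-\delta$, condition (C2) holds for $\kappa$ close enough to $1$.

*Small variation.* Fix $\kappa>0$ with $(1+\kappa)/(1-\kappa)<1+\delta$. For the entire function $g(s)=e^{Ns}$ we have $g_+g_-=1$, and the left side of (11) equals
$$4-4\kappa^2\cosh^2\!\big(N(z-1/z)\big).$$
So (C1) and (C2) hold for large $N$. Both are strict inequalities on compact sets, so they remain true when $g$ is replaced by a Taylor polynomial of high enough degree. Finally, taking $\epsilon$ small gives $M_{\max}\preceq(1+\delta)M_{\min}$. ∎
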